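# The Tradeoff Between Prefactor and Delay in the Near Optimality of the Lanczos Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos method for matrix functions (Lanczos-FA) is a standard way to approximate $f(\mathbf A)\mathbf b$. For a rational function with $q$ real poles $z_j$ outside the spectral interval, Amsel, Chen, Greenbaum, Musco and Musco bounded its error by $q\prod_j\kappa_j$ times the best Krylov error $q-1$ iterations earlier, where $\kappa_j$ is the condition number of $\mathbf A-z_j\mathbf I$. They asked whether the exponential dependence on $q$ is necessary. We prove a bound for every delay of at least $q-1$ iterations, allowing complex poles. When the poles are real and on one side of the spectrum, the bound is tight at every such delay up to polynomial factors. There is a threshold at delay $\sum_j\sqrt{\kappa_j}$: below it the worst-case prefactor grows exponentially, and slightly above it the prefactor is at most $1$. We also extend near optimality to poles in one gap of the spectrum, and show that it fails for two gaps.

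## 1 Introduction

Let $\mathbf A$ be a real symmetric matrix with extreme eigenvalues $\lambda_{\min}<\lambda_{\max}$, and put $\mathcal I=[\lambda_{\min},\lambda_{\max}]$. The matrix $f(\mathbf A)$ is obtained by applying $f$ to the eigenvalues of $\mathbf A$. Products $f(\mathbf A)\mathbf b$ are needed in Gaussian sampling, differential equations and spectral estimation. They are often computed by Lanczos-FA, whose observed error is usually close to the best available from the same subspace. For general rational functions, the known guarantee loses a factor exponential in the number of poles. This leads to our question:

> How many extra iterations does Lanczos-FA need to come within a given factor of the best Krylov approximation?

### 1.1 Krylov subspace methods

After $k$ steps, the Lanczos algorithm has built an orthonormal basis $\mathbf Q$ of $\operatorname{span}\{\mathbf b,\mathbf A\mathbf b,\dots,\mathbf A^{k-1}\mathbf b\}$ and the tridiagonal matrix $\mathbf T=\mathbf Q^{\mathsf T}\mathbf A\mathbf Q$. The eigenvalues of $\mathbf T$ are the Ritz values. The Lanczos-FA error and the optimal error are
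$$
\mathrm{err}_k(f)=\|f(\mathbf A)\mathbf b-\mathbf Qf(\mathbf T)\mathbf Q^{\mathsf T}\mathbf b\|_2,\qquad
\mathrm{opt}_k(f)=\min_{\deg P<k}\|f(\mathbf A)\mathbf b-P(\mathbf A)\mathbf b\|_2 .
$$
We work in exact arithmetic. Once the Krylov subspace is invariant, both errors are zero.

### 1.2 Optimality guarantees

We say that Lanczos-FA is nearly instance optimal with *prefactor* $C$ and *delay* $\Delta$ if
$$
\mathrm{err}_k(f)\le C\cdot\mathrm{opt}_{k-\Delta}(f). \tag{1}
$$
This is the notion of [1], with their parameter $c$ equal to $1-\Delta/k$.

### 1.3 Existing analyses of Lanczos-FA

Amsel et al. [1, Theorem 4] treat rational functions with any numerator and $q$ real poles outside $\mathcal I$. They prove (1) with
$$
C=q\,\kappa_1\cdots\kappa_q,\qquad \Delta=q-1. \tag{2}
$$
The largest ratios in their experiments grow like $\sqrt{q\,\kappa(\mathbf A)}$. They leave open whether (2) can be tightened or has matching hard instances, and what happens for complex poles and poles inside $\mathcal I$.

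Later work obtains $\Delta=0$ under a positivity assumption. Suppose $\mathbf A$ is positive definite with condition number $\kappa$, and $f(x)$ or $f(x)/x$ is a Stieltjes function. Schweitzer [13] proved $C=1+\kappa^2$, and Chen and Persson [8] found the optimal value $C=\frac12(\kappa^{1/2}+\kappa^{-1/2})$. Rational functions in this class have simple poles and residues of one sign, so these results do not replace (2) in general.

A related estimate for the exponential appears in [10]. The Lanczos-OR method [6] is optimal for rational functions in a weighted norm, but its Euclidean guarantee is again exponential in $q$. For $f(x)=1/x$ and indefinite $\mathbf A$, Chen and Meurant [7] show that the best of the first $k$ iterates is nearly optimal.

### 1.4 Our contributions

Theorem 1 strictly improves (2), allows complex poles, and gives a prefactor for every larger delay. For example, if $\mathbf A$ is positive definite and the poles are negative, it gives
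$$
\mathrm{err}_k(r)\le \mathrm{opt}_{k-\Delta}(r)\qquad\text{for}\qquad \Delta\ge\sqrt{\kappa(\mathbf A)}\,\big(q+q^{1/3}\log(600q)\big).
$$
Theorem 2 gives matching hard instances. It shows that the leading term $q\sqrt{\kappa(\mathbf A)}$ is sharp, including its constant, and that exponential dependence on $q$ is unavoidable at the delay used in [1]. Section 3 treats poles between eigenvalues. All proofs are in the appendices.

## 2 Sharp near optimality for rational functions

Let
$$
r(x)=\frac{n(x)}{m(x)},\qquad \deg n\le p,\qquad m(x)=\prod_{j=1}^q(x-z_j),\qquad z_j\in\mathbb C\setminus\mathcal I,
$$
with $q\ge1$. Poles may repeat. Define
$$
\kappa_j=\frac{|z_j-\lambda_{\min}|+|z_j-\lambda_{\max}|+(\lambda_{\max}-\lambda_{\min})}{|z_j-\lambda_{\min}|+|z_j-\lambda_{\max}|-(\lambda_{\max}-\lambda_{\min})},\qquad
S=\sum_j\kappa_j^{1/2},\qquad W=\Big(\sum_j\kappa_j^{3/2}\Big)^{1/3}.
$$
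For real $z_j$, the number $\kappa_j$ is the condition number of $\mathbf A-z_j\mathbf I$. Note that $1<W\le S$. The tradeoff is described by
$$
\Phi(N)=2\sup_{y\ge0}\Big(\sum_{j=1}^q\psi_j(y)-Ny\Big),\qquad \psi_j(y)=\operatorname{arsinh}\big(\sqrt{\kappa_j}\,\sinh y\big),\qquad N\ge q.
$$
Direct calculation gives
$$
\psi_j'(y)=\sqrt{\frac{\kappa_j}{1+(\kappa_j-1)\tanh^2y}},\qquad \tanh\psi_j(y)=\psi_j'(y)\tanh y. \tag{3}
$$
Thus $\psi_j'$ decreases from $\sqrt{\kappa_j}$ to $1$, and $\psi_j(y)-y$ increases to $\frac12\log\kappa_j$. It follows that $e^{\Phi(N)}$ decreases from $\prod_j\kappa_j$ at $N=q$ to $1$ at $N=S$, and equals $1$ afterwards.

**Theorem 1.** *Let $\Delta\ge q-1$ be an integer, let $N=\Delta+1$, and let $k>\Delta+\max\{p-q,0\}$. Then $\mathrm{err}_k(r)\le C\cdot\mathrm{opt}_{k-\Delta}(r)$ for each of the following values of $C$.*

*(a) $C=10N^4e^{\Phi(N)}$.*

*(b) $C=\varepsilon$, for any $\varepsilon\in(0,1]$ such that $\displaystyle\Delta\ge S+W\log\frac{600\,S}{\varepsilon W}$.*

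*(c) $C=\sqrt{1+\Gamma^2}$, where*
$$
\Gamma:=\max_{\theta,\lambda\in\mathcal I}\sqrt{(\theta-\lambda_{\min})(\lambda_{\max}-\theta)}\;\frac{|m[\theta,\lambda]|}{|m(\theta)|}\;\le\;\frac{\kappa_1\cdots\kappa_q-1}{2\sqrt{\min_j\kappa_j}}
$$
*and $m[\theta,\lambda]$ is the first divided difference of $m$.*

Part (c) applies at $\Delta=q-1$ and is always smaller than (2). For $q=1$ it recovers the optimal constant of [8]. Part (b) trades the product $\prod_j\kappa_j$ in the prefactor for the sum $\sum_j\sqrt{\kappa_j}$ in the delay.

To state the lower bound, fix $m$ and $\mathcal I$, and let
$$
C^*(m,\Delta)=\liminf_{k\to\infty}\ \sup_{n,\mathbf A,\mathbf b}\ \frac{\mathrm{err}_k(n/m)}{\mathrm{opt}_{k-\Delta}(n/m)} .
$$
The supremum is over instances with $\deg n<q$, spectral interval $\mathcal I$, and nonzero optimal error. Any prefactor valid for all such instances is at least $C^*$, even if it is claimed only for large $k$.

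**Theorem 2.** *Suppose the poles are real and lie on one side of $\mathcal I$. For every $\Delta\ge q-1$, with $N=\Delta+1$,*
$$
\frac{e^{\Phi(N)}}{10\sqrt{N\sum_j\kappa_j}}-1\;\le\; C^*(m,\Delta)\;\le\;10N^4e^{\Phi(N)}.
$$
*Moreover, let $c_i=\max_{v\ge1}v^{-i}\sqrt{v-1}$. If $m(x)=x^q$ and $\mathcal I=[1,\kappa]$ with $\kappa>2$, then*
$$
c_q\kappa^{q-1/2}-1\;\le\; C^*(m,q-1)\;\le\;1+\sum_{i=1}^qc_i\kappa^{i-1/2}.
$$

Here $c_q^2=\frac1{2q}(1-\frac1{2q})^{2q-1}\ge\frac1{2eq}$. For this denominator, the best replacement for $q\kappa^q$ in (2) is therefore $(1+o(1))\,c_q\kappa^{q-1/2}$ as $\kappa\to\infty$. The hard instances use a carefully chosen numerator, whereas the search for hard instances in [1] fixed $n=1$.

The two theorems also locate the threshold. For $q\le N\le S$, use $\sinh y\ge y$ and $\operatorname{arsinh}v\ge v-v^3/6$, and take $y^2=(S-N)/W^3$. This gives
$$
\Phi(N)\ge\big((S-N)/W\big)^{3/2}.
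$$
Since $\sum_j\kappa_j\le S^2$, the least delay with $C^*\le1$ in Theorem 2 is $S+O(W\log 2S)$. When all $\kappa_j=\kappa$, this is
$$
q\sqrt\kappa\,\Big(1+O\big(q^{-2/3}\log(2q\kappa)\big)\Big).
$$
If instead $N\le(1-\delta)q\sqrt\kappa$, then $1+C^*\ge e^{\delta^{3/2}q}/(10q\kappa^{3/4})$.

### 2.1 Proof sketch

Subtracting the optimal polynomial from $r$ does not change the Lanczos-FA error. It leaves a function $u/m$ with $\deg u\le k-(N-q)$. We may multiply its numerator and denominator by any polynomial $s$ of degree $N-q$ and still have a numerator of degree at most $k$. For such numerators, the prefactor is at most one plus the condition number of the denominator on $\mathcal I$. So extra iterations act as a polynomial preconditioner for $m$, although the algorithm never constructs one.

For (a), we choose the zeros of $s$ by discretizing a measure whose logarithmic potential cancels as much of $\log|m|$ as possible. For (b), we make $ms$ uniformly close to $1$ by solving an interpolation problem in the disc. For the lower bound, we place a faint eigenvalue at $\lambda_{\min}$ and let $u$ vanish there. A Ritz value that has almost reached this eigenvalue then samples $u/m$ where it is very large.

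For $m=x^q$, the threshold $q\sqrt\kappa$ corresponds to the classical threshold for incomplete polynomials, due to Lorentz, Saff–Varga and von Golitschek; see [12, Chapter VI]. Balayage and discretization of potentials are standard tools of that theory. The hard instances use Chebyshev–Markov rational functions; see [3].

### 2.2 Implications for non-rational functions

Let $f$ be any function on $\mathcal I$, and let $r,\Delta,k$ satisfy Theorem 1(b) with $\varepsilon=1$. Replacing $f$ by $r$ changes $\mathrm{err}_k$ by at most $2\|\mathbf b\|_2\sup_{\mathcal I}|f-r|$, and changes $\mathrm{opt}_{k-\Delta}$ by at most half that amount. Hence
$$
\mathrm{err}_k(f)\le\mathrm{opt}_{k-\Delta}(f)+3\|\mathbf b\|_2\sup_{\mathcal I}|f-r|.
$$
This is the argument of [1, Lemma 5]. When it is combined with (2) instead, both terms carry a factor exponential in $q$.

## 3 Near optimality with poles between eigenvalues

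A Ritz value can coincide with a pole inside $\mathcal I$, so no bound can hold at every iteration. If all such poles lie in one gap, good iterations still occur regularly.

**Theorem 3.** *Suppose every eigenvalue satisfies $\delta\le|\lambda-x_0|\le\chi\delta$, where $\delta>0$ and $\chi>1$. Fix $t\in(0,1)$ and set*
$$
D=\mathcal I\setminus(x_0-t\delta,\,x_0+t\delta),\qquad h=\Big\lceil \frac{t\chi}{\sqrt2\,(1-t^2)}\Big\rceil .
$$
*Among any $2h$ consecutive iterations there is an iteration $k$ at which*
$$
\mathrm{err}_k(r)\le\Big(1+\frac{\max_D|m|}{\min_D|m|}\Big)\,\mathrm{opt}_{k-q+1}(r)
$$
*for every $r=n/m$ such that $\max\{p,q\}\le k$ and $m$ has no zero in $D$.*

For example, for $n(x)/x^q$ and indefinite $\mathbf A$, the choice $t=\frac12$ gives prefactor $1+(2\kappa(\mathbf A))^q$ with $2h\le\kappa(\mathbf A)+2$. The closest earlier results keep Ritz values out of a small neighborhood of one point at one of any two consecutive iterations [9]. See also [11] for indefinite linear systems, and [2] for qualitative results on zeros of orthogonal polynomials in gaps.

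Chen and Meurant [7, Section 3.3] remark that they know no example in which the overall convergence fails to follow the optimal error. Two gaps suffice for one.

**Theorem 4.** *There are a compact set $\Sigma\subset\mathbb R$ and points $z_1,z_2,z_3$, lying in two components of $\mathbb R\setminus\Sigma$, with the following property. For every $K$ there are a matrix $\mathbf A$ with spectrum in $\Sigma$ and a unit vector $\mathbf b$ such that, at every iteration $k\le K$, some $z_j$ is a Ritz value.*

Take $r(x)=1/\prod_j(x-z_j)$ and replace $\mathbf A$ by $\mathbf A+\eta\mathbf I$. For small $\eta\neq0$ the first $K$ iterates are defined. As $\eta\to0$, all their errors tend to infinity while the optimal errors stay bounded. The period-three construction is in the spirit of Buslaev's counterexample for Padé approximants [4].

## 4 Outlook

**Remaining slack.** The general bounds in Theorem 2 differ by a factor polynomial in $N$ and $\sum_j\kappa_j$. We have not determined the exact prefactor.

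**Other pole configurations.** Our lower bound requires real poles on one side of $\mathcal I$. Poles that surround the interval may allow a smaller delay than $S$.

**Finite precision.** Our proofs use the orthogonality of $\mathbf Q$, and we make no claim about floating point implementations.

## A Proof of Theorem 1

### A.1 Notation

Let $\mu$ be the spectral measure of $(\mathbf A,\mathbf b)$ and $\mu_k$ that of $(\mathbf T,\mathbf Q^{\mathsf T}\mathbf b)$. Their $L^2$ norms are $\|f\|_\mu=\|f(\mathbf A)\mathbf b\|_2$ and $\|f\|_{\mu_k}=\|f(\mathbf T)\mathbf Q^{\mathsf T}\mathbf b\|_2$. We use these standard facts [5]:

- Lanczos-FA is exact for polynomials of degree less than $k$.
- The measure $\mu_k$ is the $k$-point Gauss rule for $\mu$. Its nodes lie in $\mathcal I$, and it is exact through degree $2k-1$.
- We have $\mathbf A\mathbf Q=\mathbf Q\mathbf T+\mathbf v\mathbf e_k^{\mathsf T}$ with $\mathbf Q^{\mathsf T}\mathbf v=0$, and every eigenvector of $\mathbf T$ has nonzero first and last entries.

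Multiplying the identity $\mathbf A^{k-1}\mathbf b=\mathbf Q\mathbf T^{k-1}\mathbf Q^{\mathsf T}\mathbf b$ by $\mathbf Q^{\mathsf T}\mathbf A$ gives one more degree:
$$
P(\mathbf T)\mathbf Q^{\mathsf T}\mathbf b=\mathbf Q^{\mathsf T}P(\mathbf A)\mathbf b,\quad\text{and so}\quad\|P\|_{\mu_k}\le\|P\|_\mu,\qquad\text{if }\deg P\le k. \tag{4}
$$

After an affine change of variable, $\mathcal I=[0,1]$. The map $\xi(w)=(2-w-w^{-1})/4$ sends the unit circle $\mathbb T$ onto $\mathcal I$, and the punctured disc conformally onto $\mathbb C\setminus\mathcal I$. Write $z_j=\xi(a_j)$ with $0<|a_j|<1$. Then
$$
\xi(w)-\xi(a)=\frac{(w-a)(w^{-1}-a)}{4a},\qquad \sqrt{\kappa_j}=\frac{1+|a_j|}{1-|a_j|}. \tag{5}
$$
In particular, $|\lambda-z_j|\le\kappa_j|\theta-z_j|$ for $\lambda,\theta\in\mathcal I$. If $Z$ is a polynomial of degree at most $l$, then $Z(w)Z(1/w)$ is a polynomial of degree at most $l$ in $\xi(w)$. The *oscillation* of a real function is its supremum minus its infimum. Densities on $\mathbb T$ are relative to normalized arc length.

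### A.2 Reduction to preconditioning the denominator

Let $P$ attain $\mathrm{opt}_{k-\Delta}(r)$, and write $g=r-P=u/m$. The assumption on $k$ gives
$$
\deg u\le k-N+q,\qquad \|g\|_\mu=\mathrm{opt}_{k-\Delta}(r),\qquad \mathrm{err}_k(g)=\mathrm{err}_k(r). \tag{6}
$$

**Lemma 5.** *Let $D$ be a compact set containing the eigenvalues of $\mathbf A$ and $\mathbf T$. If $\deg s\le N-q$ and $ms$ has no zero in $D$, then (1) holds for $r$ with $C=1+\max_D|ms|/\min_D|ms|$.*

*Proof.* Since $\deg(us)\le k$, (4) gives
$$
\min_D|ms|\cdot\|g\|_{\mu_k}\le\|us\|_{\mu_k}\le\|us\|_\mu\le\max_D|ms|\cdot\|g\|_\mu .
$$
Now use $\mathrm{err}_k(g)\le\|g\|_\mu+\|g\|_{\mu_k}$. ∎

This proof does not require the poles to lie outside $\mathcal I$.

### A.3 Proof of part (a)

We first treat one pole, using a measure in place of the zeros of $s$.

**Lemma 6.** *For each $j$ and $y\ge0$ there is a positive measure $\nu_j$ on $\mathbb T$, of mass $\psi_j'(y)-1$ and density at most $\psi_j'(y)$, such that*
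$$
\log|w-a_j|+\int\log|w-\zeta|\,d\nu_j(\zeta)
$$
*has oscillation $\psi_j(y)-y\psi_j'(y)$ on $\mathbb T$.*

*Proof.* The statement is invariant under rotation, so assume $a_j>0$. Then $z:=\xi(a_j)=-1/(\kappa_j-1)$. Put $t=\tanh y$ and $J=[t^2,1]$. By (3),
$$
\gamma:=\psi_j'(y)=\sqrt{(1-z)/(t^2-z)}.
$$
The harmonic measures of $\overline{\mathbb C}\setminus J$ at $\infty$ and at $z$ are
$$
d\omega_\infty=\frac{dx}{\pi\sqrt{(x-t^2)(1-x)}},\qquad d\omega_z=\frac{\sqrt{(1-z)(t^2-z)}}{x-z}\,d\omega_\infty .
$$
If $G$ is the Green function of this domain, then up to additive constants [12, Section II.4],
$$
\int\log|x-x'|\,d\omega_\infty(x')=G(x,\infty),\qquad \int\log|x-x'|\,d\omega_z(x')=\log|x-z|+G(x,z).
$$
The measure $\nu=\gamma\omega_\infty-\omega_z=\gamma\frac{x-t^2}{x-z}\,\omega_\infty$ is positive and has mass $\gamma-1$. Relative to the arcsine distribution of $[0,1]$, its density on $J$ is $\gamma\sqrt{x(x-t^2)}/(x-z)\le\gamma$. Also,
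$$
\log|x-z|+\int\log|x-x'|\,d\nu(x')=\text{const}-\big(G(x,z)-\gamma G(x,\infty)\big). \tag{7}
$$
The last bracket vanishes on $J$.

The map $\tau(x)=\sqrt{(t^2-x)/(1-x)}$ sends the complement of $J$ to the right half-plane, with $\tau(\infty)=1$ and $\tau(z)=1/\gamma$. For $x\in[0,t^2]$ we have $\tau\in[0,t]$, so the bracket equals
$$
2\operatorname{artanh}(\gamma\tau)-2\gamma\operatorname{artanh}\tau .
$$
Since $\gamma>1$, this increases with $\tau$. By (3), its value at $\tau=t$ is $2(\psi_j(y)-\gamma y)$, which is therefore the oscillation of (7) on $[0,1]$.

Let $\nu_j$ be the conjugation-invariant measure on $\mathbb T$ whose image under $\xi$ is $\nu$. The image of arc length is the arcsine distribution, so $\nu_j$ has density at most $\gamma$. By (5), the left side of (7) at $x=\xi(w)$ is a constant plus twice the function in the lemma. ∎

If $N=q$, part (a) follows from Lemma 5 with $s=1$. Assume from now on that $N>q$, so $N\ge2$.

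If $N<S$, choose $y$ with $\sum_j\psi_j'(y)=N$ and let $\nu=\sum_j\nu_j$. If $N\ge S$, take $y=0$ and add $N-S$ times normalized arc length to this sum. In both cases $\nu$ has mass $N-q$ and density at most $N$. With $M(w)=\prod_j(w-a_j)$, the function
$$
\log|M(w)|+\int\log|w-\zeta|\,d\nu(\zeta)
$$
has oscillation at most $\Phi(N)/2$ on $\mathbb T$.

Going once around $\mathbb T$, let $\zeta_i$ be a point where the cumulative mass of $\nu$ equals $i-\frac12$, for $1\le i\le N-q$. Set
$$
\rho=\frac{N-1}{N+1},\qquad Z(w)=\prod_i(w-\rho\zeta_i),\qquad H_w(\zeta)=\log|w-\rho\zeta|.
$$
The cumulative masses of $\nu$ and $\sum_i\delta_{\zeta_i}$ differ by at most $\frac12$, and their total masses agree. For $w\in\mathbb T$, the function $H_w$ has total variation $2\log\frac{1+\rho}{1-\rho}=2\log N$. Integration by parts gives
$$
\Big|\log|Z(w)|-\int H_w\,d\nu\Big|\le\log N .
$$

Next, $|w-\rho\zeta|^2=(1-\rho)^2+\rho|w-\zeta|^2$. Hence $H_w(\zeta)-\frac12\log\rho-\log|w-\zeta|$ is nonnegative, and its mean over $\zeta\in\mathbb T$ is $-\frac12\log\rho$. Its $\nu$-integral thus lies between $0$ and $\frac N2\log\frac{N+1}{N-1}\le\log3$.

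Together these estimates show that $\log|MZ|$ has oscillation at most $\Phi(N)/2+2\log N+\log 3$ on $\mathbb T$. Define $s$ by $s(\xi(w))=Z(w)Z(1/w)$. By (5), $(ms)(\xi(w))$ is a constant multiple of $(MZ)(w)\,(MZ)(1/w)$, so
$$
\frac{\max_{\mathcal I}|ms|}{\min_{\mathcal I}|ms|}\le9N^4e^{\Phi(N)}.
$$
Lemma 5 completes the proof. ∎

### A.4 Proof of part (b)

**Lemma 7.** *Under the hypothesis of (b), there is a polynomial $R$ of degree at most $\Delta$ such that $m$ divides $1-R$ and $\max_{\mathcal I}|R|\le\varepsilon/3$.*

*Proof.* Let $\mathcal A$ be the disc algebra with the supremum norm, and let $B(w)=\prod_j\frac{w-a_j}{1-\bar a_jw}$. Write $F\equiv F'$ if $F-F'\in B\mathcal A$.

*Step 1: for every integer $l\ge0$ there is $F_l\equiv w^l$ with $\|F_l\|\le\sigma_l:=\exp\big(\frac19+\frac{S-l}{W}\big)$.*

Put $t=1/(2W)$ and $\rho=(1-t)/(1+t)$. Since $t\sqrt{\kappa_j}\le\frac12$, we have $\rho>\max_j|a_j|$. On $|w|=\rho$, the function $\phi=w^l/B$ satisfies
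$$
|\phi|\le\rho^l\prod_j\frac{1-|a_j|\rho}{\rho-|a_j|}=\Big(\frac{1-t}{1+t}\Big)^l\prod_j\frac{1+t\sqrt{\kappa_j}}{1-t\sqrt{\kappa_j}}\le\sigma_l .
$$
The last step uses $v\le\operatorname{artanh}v\le v+\frac49v^3$ for $0\le v\le\frac12$.

Expand $\phi=\sum_i\phi_iw^i$ in $|w|\ge\rho$, and set
$$
\phi^*(w)=\sum_{i<0}\phi_iw^i+\sum_{i\ge0}\rho^{2i}\phi_iw^i .
$$
On $\mathbb T$, this is the convolution of $\phi(\rho\,\cdot)$ with the Poisson kernel of radius $\rho$, so $|\phi^*|\le\sigma_l$ there. Since $\phi-\phi^*$ is a polynomial, $F_l=B\phi^*=w^l-B(\phi-\phi^*)$ has the required properties.

*Step 2: there is a polynomial $U\equiv w^\Delta$ with $\deg U\le\Delta$ and $\|U\|\le\varepsilon/7$.*

Let $X=S/W\ge1$, $h=\lceil W\rceil$ and $l=\lceil S+W\log(30X)\rceil$. The Fejér mean $\mathcal F_l$ multiplies the $i$th Taylor coefficient by $\max\{1-i/l,0\}$ and has norm $1$. The de la Vallée Poussin mean
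$$
V=\frac{(l+h)\mathcal F_{l+h}-l\mathcal F_l}{h}
$$
preserves the coefficients of index at most $l$ and removes those of index at least $l+h$. Moreover,
$$
1+\|V\|\le2+2l/h\le4+2X+2\log(30X)\le13X .
$$
Thus $(1+\|V\|)\sigma_l\le13e^{1/9}/30<\frac12$.

Define $\mathcal LF=F_l\cdot w^{-l}(F-VF)$ on $\mathcal A$. Then $\|\mathcal L\|\le\frac12$, and $F-\mathcal LF\equiv VF$ because $F_l\equiv w^l$. Take $F=(I-\mathcal L)^{-1}F_\Delta$ and $U=VF$. Then $U\equiv F_\Delta\equiv w^\Delta$, and
$$
\|U\|\le2\|V\|\sigma_\Delta\le\sigma_\Delta/\sigma_l=e^{-(\Delta-l)/W}.
$$
The hypothesis gives $\Delta-l\ge W\log(20/\varepsilon)-1\ge W\log(7/\varepsilon)$. Hence $\|U\|\le\varepsilon/7$ and $\deg U\le l+h-1\le l+W\le\Delta$.

*Step 3: return to the interval.*

The function $Y(w)=1-w^{-\Delta}U(w)$ is a polynomial in $1/w$ of degree at most $\Delta$. It vanishes at the $a_j$, counting multiplicity. Define $R$ by $1-R(\xi(w))=Y(w)Y(1/w)$. Then $\deg R\le\Delta$ and $m$ divides $1-R$. On $\mathcal I$ we have $|R|\le2\varepsilon/7+\varepsilon^2/49\le\varepsilon/3$. ∎

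By (6), $(1-R)g$ is a polynomial of degree at most $(\Delta-q)+(k-N+q)=k-1$. Lanczos-FA is exact on it, so
$$
\mathrm{err}_k(g)=\mathrm{err}_k(Rg)\le\frac\varepsilon3\big(\|g\|_\mu+\|g\|_{\mu_k}\big)\le\frac\varepsilon3\big(2\|g\|_\mu+\mathrm{err}_k(g)\big).
$$
Since $\varepsilon\le1$, rearranging gives $\mathrm{err}_k(g)\le\varepsilon\|g\|_\mu$. ∎

### A.5 Proof of part (c)

Let $\mathbf g=g(\mathbf A)\mathbf b$ and $\mathbf F=m(\mathbf T)^{-1}\mathbf Q^{\mathsf T}m(\mathbf A)-\mathbf Q^{\mathsf T}$. By (4) applied to $u$, the error vector is the orthogonal sum
$$
(\mathbf I-\mathbf Q\mathbf Q^{\mathsf T})\mathbf g-\mathbf Q\mathbf F\mathbf g .
$$
It suffices to show $\|\mathbf F\|_2\le\Gamma$. If $\mathbf v=0$ then $\mathbf F=0$, so assume $\mathbf v\ne0$.

Let $(\theta_i,\mathbf y_i)$ and $(\lambda_j,\mathbf u_j)$ be orthonormal eigenpairs of $\mathbf T$ and $\mathbf A$. The Lanczos relation gives $(\lambda_j-\theta_i)\mathbf u_j^{\mathsf T}\mathbf Q\mathbf y_i=(\mathbf u_j^{\mathsf T}\mathbf v)(\mathbf e_k^{\mathsf T}\mathbf y_i)$. Therefore
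$$
\mathbf y_i^{\mathsf T}\mathbf F\mathbf u_j=\frac{m[\theta_i,\lambda_j]}{m(\theta_i)}(\mathbf u_j^{\mathsf T}\mathbf v)(\mathbf e_k^{\mathsf T}\mathbf y_i).
$$
We also have
$$
0\preceq\mathbf Q^{\mathsf T}(\mathbf A-\mathbf A^2)\mathbf Q=\mathbf T-\mathbf T^2-\|\mathbf v\|_2^2\,\mathbf e_k\mathbf e_k^{\mathsf T}.
$$
Testing against $\mathbf y_i$ shows that $\mathbf T-\mathbf T^2$ is positive definite. The same inequality then gives $\|\mathbf v\|_2^2\,\mathbf e_k^{\mathsf T}(\mathbf T-\mathbf T^2)^{-1}\mathbf e_k\le1$. Summing the squared entries of $\mathbf F$ in the two eigenbases,
$$
\|\mathbf F\|_2^2\le\Gamma^2\|\mathbf v\|_2^2\sum_i\frac{(\mathbf e_k^{\mathsf T}\mathbf y_i)^2}{\theta_i(1-\theta_i)}\le\Gamma^2 .
$$

It remains to bound $\Gamma$. We use the telescoping identity
$$
\frac{m[\theta,\lambda]}{m(\theta)}=\sum_{j=1}^q\frac1{\theta-z_j}\prod_{i>j}\frac{\lambda-z_i}{\theta-z_i}. \tag{8}
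$$
For $\theta=\xi(w)$ with $w\in\mathbb T$, (5) gives
$$
\frac{\sqrt{\theta(1-\theta)}}{|\theta-z_j|}=\frac{|a_j|\,|w-\bar w|}{|w-a_j|\,|\bar w-a_j|}\le\frac{2|a_j|}{1-|a_j|^2}=\frac{\kappa_j-1}{2\sqrt{\kappa_j}}.
$$
The inequality holds because the images of $w$ and $\bar w$ under $\zeta\mapsto(\zeta-a_j)/(1-\bar a_j\zeta)$ are at distance at most $2$. Hence $\Gamma\le\sum_j\frac{\kappa_j-1}{2\sqrt{\kappa_j}}\prod_{i>j}\kappa_i$. The claim follows from $\sum_j(\kappa_j-1)\prod_{i>j}\kappa_i=\prod_j\kappa_j-1$. ∎

## B Proof of Theorem 2

After an affine change of variable, $\mathcal I=[0,1]$ and all $z_j<0$.

**Lemma 8.** *For $\theta\in(0,1)$ let $\kappa_j(\theta)=(1-z_j)/(\theta-z_j)$. For every $y>0$,*
$$
1+C^*(m,\Delta)\ge\sqrt{\theta(1-e^{-4y})}\;\exp\Big(2\sum_j\operatorname{arsinh}\big(\sqrt{\kappa_j(\theta)}\sinh y\big)-2Ny\Big).
$$

*Proof.* *The function.* Let $c=\theta+(1-\theta)\tanh^2y$ and $J=[c,1]$. Define
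$$
\tau(x)=\sqrt{\frac{c-x}{1-x}},\qquad w(x)=\frac{1-\tau(x)}{1+\tau(x)},\qquad\text{so that}\qquad \frac{w+w^{-1}}2=\frac{1+c-2x}{1-c}.
$$
Put $\rho=w(\theta)=e^{-2y}$, $w_j=w(z_j)\in(0,\rho)$, and $B(w)=\prod_j\frac{w-w_j}{1-w_jw}$. We have $\tau(z_j)^2=(1+(\kappa_j(\theta)-1)\tanh^2y)/\kappa_j(\theta)$. So (3), with $\kappa_j(\theta)$ in place of $\kappa_j$, gives
$$
B(\rho)=\prod_j\frac{\tau(z_j)-\tanh y}{\tau(z_j)+\tanh y}=\exp\Big(-2\sum_j\operatorname{arsinh}\big(\sqrt{\kappa_j(\theta)}\sinh y\big)\Big). \tag{9}
$$

For $k\ge N+2$, let $l=k-N-1$ and
$$
f(x)=\tfrac12\big(w^lB(w)+w^{-l}B(w)^{-1}\big),\qquad g(x)=xf(x).
$$
Since $B(1/w)=1/B(w)$, the function $f$ is a real rational function of $x$, with denominator $m$ and a pole of order $l$ at infinity. Thus $g=P+r$, where $\deg P=l+1<k-\Delta$ and $r=n/m$ with $\deg n<q$. Consequently
$$
\mathrm{opt}_{k-\Delta}(r)\le\|g\|_\mu,\qquad \mathrm{err}_k(r)=\mathrm{err}_k(g)\ge\|g\|_{\mu_k}-\|g\|_\mu. \tag{10}
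$$

*The matrix and vector.* Let $\omega$ be the arcsine distribution of $J$. Let $\omega_M$ be its Gauss–Lobatto rule with $M+1$ nodes, where $M\ge k$. This rule has positive weights, includes both endpoints, and is exact through degree $2M-1$. Take a diagonal $\mathbf A$ and a vector $\mathbf b$ with spectral measure
$$
\mu=x^{-1}\omega_M+\eta\,\delta_0 .
$$
The smallest Ritz value at step $k$ is continuous in $\eta\ge0$. It is at least $c>\theta$ when $\eta=0$. It is at most $\mathbf b^{\mathsf T}\mathbf A\mathbf b/\mathbf b^{\mathsf T}\mathbf b\le1/\eta$ when $\eta>0$. Choose $\eta>0$ so that it equals $\theta$. The spectral interval is then $[0,1]$. Also $\mathrm{opt}_{k-\Delta}(r)>0$, because $\mu$ has more than $k$ atoms.

*The estimate.* Let $L$ be the polynomial of degree $k-1$ that equals $1$ at $\theta$ and $0$ at the other Ritz values. Exactness of the two quadrature rules gives
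$$
\theta\,\mu_k(\{\theta\})=\int xL^2\,d\mu=\int L^2\,d\omega\ge\frac1{\Lambda_k},\qquad \Lambda_k=1+\frac12\sum_{i=1}^{k-1}(\rho^i+\rho^{-i})^2 .
$$
The inequality is Cauchy–Schwarz, applied to $L(\theta)=1$ in the orthonormal Chebyshev basis of $L^2(\omega)$. Therefore
$$
\|g\|_{\mu_k}^2\ge\frac{\theta f(\theta)^2}{\Lambda_k}\ge\frac{\theta\rho^{-2l}}{4B(\rho)^2\Lambda_k}.
$$

On the other hand, $\|g\|_\mu^2=\int xf^2\,d\omega_M\le\int f^2\,d\omega_M$. On $J$ we have $|w|=1$ and $f^2=\frac12+\frac12\operatorname{Re}(w^{2l}B^2)$. Since $l\ge1$, the last integral tends to $\int f^2d\omega=\frac12$ as $M\to\infty$.

Finally, $\Lambda_k\sim\rho^{-2(k-1)}/(2(1-\rho^2))$ as $k\to\infty$. Letting $M\to\infty$ and then $k\to\infty$ in (10) yields
$$
1+C^*\ge\sqrt{\theta(1-\rho^2)}\;\rho^N/B(\rho).
$$
Substituting (9) proves the lemma. ∎

For the first lower bound in Theorem 2, take $\theta=1/\sum_j\kappa_j$. Then
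$$
\kappa_j(\theta)=\frac{\kappa_j}{1+(\kappa_j-1)\theta}\ge\kappa_je^{-\kappa_j\theta}.
$$
Since $\operatorname{arsinh}(e^{-v}x)\ge\operatorname{arsinh}x-v$ for $x,v\ge0$, the exponent in Lemma 8 is at least $2\sum_j\psi_j(y)-2Ny-1$.

Put $y=y_0+\frac1{2N}$ with $y_0\ge0$. The $\psi_j$ are increasing, so the exponent is at least $2\sum_j\psi_j(y_0)-2Ny_0-2$. Also $1-e^{-4y}\ge1-e^{-2/N}\ge\frac2{3N}$. Taking the supremum over $y_0$ gives the lower bound, because $e^{-2}\sqrt{2/3}>\frac1{10}$. The upper bound is Theorem 1(a).

For $m=x^q$ on $[1,\kappa]$, the point $\theta$ corresponds to $v=1+(\kappa-1)\theta$ in the original variable, and $\kappa_j(\theta)=\kappa/v$. Letting $y\to\infty$ in Lemma 8 with $N=q$ gives
$$
1+C^*\ge\sqrt{\frac{v-1}{\kappa-1}}\,\Big(\frac\kappa v\Big)^q .
$$
At $v=2q/(2q-1)<\kappa$, this is at least $c_q\kappa^{q-1/2}$. In the other direction, (8) gives $\Gamma\le\sum_{i=1}^qc_i\kappa^{i-1/2}$, and Theorem 1(c) applies. ∎

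## C Proofs of Theorems 3 and 4

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. The zeros of $\pi_k$ are the Ritz values at step $k$.

### C.1 One gap

Normalize so that $x_0=0$ and $\delta=1$, and consider the iterations $k_0+1,\dots,k_0+2h$. If the Krylov subspace is invariant at one of them, the error there is zero. Otherwise $\pi_0,\dots,\pi_{k_0+2h}$ exist. Let $K_k(x,y)=\sum_{i\le k}\pi_i(x)\pi_i(y)$ be the reproducing kernel for polynomials of degree at most $k$. We claim that
$$
K_k(t,-t)\ge c\sqrt{K_k(t,t)K_k(-t,-t)},\qquad c=\frac{1-t^2}{1+t^2}. \tag{11}
$$
The proof is a Kantorovich-type argument, similar to that of [8, Theorem 5].

Let $e_\pm$ be $K_k(\pm t,\cdot)$ normalized in $L^2(\mu)$, let $\sigma=\langle e_+,e_-\rangle$, and let $f=e_--\sigma e_+$. Then $f\perp e_+$, so $f(t)=0$. Hence $\tilde f=\frac{x+t}{x-t}f$ is a polynomial of degree at most $k$ that vanishes at $-t$, and so $\tilde f\perp e_-$. It follows that
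$$
\|f\|_\mu^2=\langle f-c\tilde f,e_-\rangle\le\|f\|_\mu\,\sup_{|x|\ge1}\Big|1-c\,\frac{x+t}{x-t}\Big|=\|f\|_\mu\sqrt{1-c^2}.
$$
Since $\|f\|_\mu^2=1-\sigma^2$, we get $|\sigma|\ge c>0$. This holds for every $t\in[0,1)$. As $\sigma$ is continuous in $t$ and equals $1$ at $t=0$, it is positive. This proves (11).

Next, $K_k(x,x)$ is the maximum of $P(x)^2/\|P\|_\mu^2$ over nonzero real $P$ of degree at most $k$. Multiply a maximizer for $k=k_0$ by $\mathcal T_h\big(\frac{\chi^2+1-2x^2}{\chi^2-1}\big)$, where $\mathcal T_h$ is the Chebyshev polynomial. This factor has degree $2h$ and modulus at most $1$ on the spectrum. Since $\mathcal T_h(1+v)\ge1+h^2v$ for $v\ge0$, its square at $\pm t$ exceeds
$$
1+\frac{4h^2(1-t^2)}{\chi^2}\ge\frac1c .
$$
Thus $K_{k_0+2h}(x,x)>K_{k_0}(x,x)/c$ for $x=\pm t$. By (11) and Cauchy–Schwarz, $K_{k_0+2h}(t,-t)>K_{k_0}(t,-t)$. So some $k$ in the window has $\pi_k(t)\pi_k(-t)>0$, and $\pi_k$ has an even number of zeros in $(-t,t)$.

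Suppose $\theta,\theta'$ were two such zeros. Then $\int\pi_k^2/((x-\theta)(x-\theta'))\,d\mu$ would be positive, whereas orthogonality makes it zero. Hence all Ritz values at step $k$ lie in $D$. Lemma 5 with $N=q$ and $s=1$ proves Theorem 3. ∎

### C.2 Two gaps

Let $\varphi=(1+\sqrt5)/2$, and set $z_1=\varphi-1$, $z_2=\varphi$, $z_3=-\sqrt2$ and $v=z_1-z_3>1$. Let $\mathbf J$ be the infinite Jacobi matrix with diagonal
$$
(\alpha_1,\alpha_2,\dots)=(z_1,\ z_1,\ -1,0,1,\ -1,0,1,\ \dots).
$$
Its off-diagonal entries are $\beta_i=1$, except that $\beta_2=\big((\sqrt2-1)(v-1/v)\big)^{1/2}$. Let $\Sigma$ be its spectrum, which is the support of its spectral measure $\mu$ at $\mathbf e_1$.

The recurrence $\beta_k\pi_k=(x-\alpha_k)\pi_{k-1}-\beta_{k-1}\pi_{k-2}$ gives $\pi_j(z_j)=0$ for $j=1,2,3$. For $k\ge1$ with $k\equiv j\pmod 3$, substitution gives
$$
(z_j-\alpha_{k+2})(z_j-\alpha_{k+3})=1,\qquad |z_j-\alpha_{k+2}|\in\{\varphi,\,1+\sqrt2\}.
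$$
If $\pi_k(z_j)=0$, then $\pi_{k+1}(z_j)\ne0$, and at $x=z_j$ the recurrence reads
$$
\pi_{k+2}=(z_j-\alpha_{k+2})\pi_{k+1},\qquad \pi_{k+3}=0,\qquad \pi_{k+4}=-(z_j-\alpha_{k+2})\pi_{k+1}. \tag{12}
$$
By induction, $\pi_k(z_j)=0$ for every $k\ge1$ with $k\equiv j\pmod3$. Moreover, the sequence $(\pi_k(z_j))_k$ is unbounded, so $z_j$ is not an eigenvalue of $\mathbf J$.

The matrix $\mathbf J$ is a finite-rank perturbation of a period-three Jacobi matrix whose transfer matrix over one period has trace $x^3-4x$. Its essential spectrum is therefore $\{x\in\mathbb R:|x^3-4x|\le2\}$ [14, Chapter 7]. At $z_1,z_2,z_3$ the trace equals $-\sqrt5,-\sqrt5,2\sqrt2$. Hence no $z_j$ lies in $\Sigma$.

By the recurrence and (12), the signs of $\pi_0,\pi_1,\dots$ are $+,0,-,-,0,+,+,\dots$ at $z_1$ and $+,+,0,-,-,0,+,\dots$ at $z_2$. Both sequences have $i$ sign changes through index $3i$. By the Sturm property, $\pi_{3i}$ has no zero in $[z_1,z_2]$. The Gauss rules $\mu_{3i}$ converge weakly to $\mu$, so $\mu((z_1,z_2))=0$. Thus $z_1$ and $z_2$ lie in the same component of $\mathbb R\setminus\Sigma$.

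Finally, Carathéodory's theorem gives a finitely supported probability measure on $\Sigma$ with the same moments as $\mu$ through degree $2K$. The corresponding diagonal matrix $\mathbf A$ and unit vector $\mathbf b$ have the same polynomials $\pi_1,\dots,\pi_K$. This proves Theorem 4. ∎
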